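\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of pointwise controllability]{A short proof of generic pointwise controllability for the linearized Gear--Grimshaw system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano-Filho, Komornik and Pazoto proved that, for almost all positive values of its coefficients, the linearized Gear--Grimshaw system on the circle is exactly controllable in any positive time by two controls acting at one point.
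We give a short self-contained proof that uses neither Ingham type theorems nor spectral asymptotics.
For almost all coefficients we construct a time weight, with arbitrarily small support, that turns the observability inequality into an identity.
The controls are then this weight times the trace of an explicit free solution.
A second elementary argument recovers the sharp form of the theorem, with the optimal time, under the original assumption that neither branch of the spectrum contains a repeated frequency.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}

A single mode of long internal waves in a stratified fluid is modelled by the Korteweg--de Vries (KdV) equation.
When two modes travel at nearly the same speed they interact strongly, and Gear and Grimshaw \cite{GG} derived for this regime a pair of KdV equations, coupled in their dispersive and in their nonlinear terms.
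This paper deals with the control of the linear part of their model.

\subsection{Setting of the problem}
Let $\TT=\RR/2\pi\ZZ$, $x_0\in\TT$ and $a,c,d,r>0$. We study the system
\begin{equation}\label{sys}
\begin{cases}
u_t+u_{xxx}+av_{xxx}=f(t)\delta_{x_0}&\text{in }\RR\times\TT,\\
cv_t+rv_x+v_{xxx}+du_{xxx}=g(t)\delta_{x_0}&\text{in }\RR\times\TT,\\
u(0)=u_0,\quad v(0)=v_0
\end{cases}
\end{equation}
in $H:=L^2(\TT)\times L^2(\TT)$.
A solution is a function in $C(\RR,H)$ that satisfies \eqref{sys} in the sense of distributions.
It is called \emph{free} if $f=g=0$.
All intervals $I$ below are non-empty, open and bounded.

\medskip
\noindent\textbf{Control problem.} Can every state in $H$ be steered to every other one, in a prescribed time $T$, by square integrable controls $f$ and $g$?

\subsection{State of the art}
On a bounded interval the Gear--Grimshaw system has been controlled from the boundary \cite{MOP} and by distributed controls \cite{SP}.
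The problem above was solved by Capistrano-Filho, Komornik and Pazoto \cite{CKP}.
They expand the free solutions along the frequencies
\begin{equation}\label{freq}
\omega_k^\pm=\frac1{2c}\Bigl((c+1)k^3-rk\pm k\sqrt{4acdk^4+[(c-1)k^2+r]^2}\Bigr),\quad k\in\ZZ,
\end{equation}
and determine the asymptotics of the gaps and of the eigenvectors.
They then estimate the high frequencies by the theorems of Ingham \cite{Ing36} and Beurling and a vectorial perturbation argument, and restore the low frequencies by a vectorial form of Haraux's theorem \cite{Har,KL}.
An algebraic elimination shows that the exceptional coefficients form a null set, and the Hilbert Uniqueness Method yields the controls.
We know of no other proof.
The recent work of Li \cite{Li} on point observation of the scalar periodic Airy equation with a potential also relies on Ingham--Haraux inequalities.

\subsection{Main results}
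Our purpose is to prove more simply the main theorem of \cite{CKP} and its observability counterpart \cite[Theorems 1.1 and 1.2]{CKP}.

\begin{theorem}\label{t1}
Let $(a,c,d,r)$ lie outside a certain null subset of $(0,\infty)^4$.
Then for all $x_0\in\TT$, $T>0$ and $(u_0,v_0),(u_T,v_T)\in H$ there are $f,g\in L^2(\RR)$, supported in $[0,T]$, for which \eqref{sys} has a unique solution, and this solution satisfies $u(T)=u_T$ and $v(T)=v_T$.
\end{theorem}

\begin{theorem}\label{t2}
Let $(a,c,d,r)$ lie outside the same null set.
\begin{enumerate}[\upshape (i)]
\item Each $(u_0,v_0)\in H$ generates exactly one free solution, and its energy
\begin{equation*}
E:=\int_\TT\abs{u(t,x)}^2+\frac{ac}d\abs{v(t,x)}^2\,dx
\end{equation*}
is constant in time. In particular, the solution map is bounded from $H$ to $C_b(\RR,H)$.
\item The traces $u(\cdot,x_0)$ and $v(\cdot,x_0)$ of a free solution exist in $L^2_{\rm loc}(\RR)$ for every $x_0\in\TT$.
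\item For each interval $I$ there are $\alpha,\beta>0$ such that, for all free solutions and all $x_0$,
\begin{equation}\label{obs}
\alpha E\le\int_I\abs{u(t,x_0)}^2+\abs{v(t,x_0)}^2\,dt\le\beta E.
\end{equation}
\end{enumerate}
\end{theorem}

The idea is that, for almost all coefficients, the reciprocals of the non-zero \emph{differences} of the frequencies are summable.
This follows by integrating over one parameter, without computing the frequencies.
Hence some real function $\rho\in C_c^\infty(I)$ of integral one has a Fourier transform that vanishes at all these differences.
Integration against $\rho$ removes every cross term and leaves the identity
\begin{equation}\label{id}
E=2\pi\int_I\rho(t)\Bigl(\abs{u(t,x_0)}^2+\frac{ac}d\abs{v(t,x_0)}^2\Bigr)\,dt.
\end{equation}
The weight may change sign, but only its boundedness is needed for the lower bound in \eqref{obs}.
The identity also gives the controls by formula \eqref{formula} below, with no operator to invert.

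In \cite[Theorems 3.7 and 4.1]{CKP} the results are sharpened by making the condition on the coefficients explicit and by including the case $ad=1$.
We prove this form as well, by a separate short argument. Put
\begin{equation*}
T_0:=0\qtq{if}ad\ne1,\qquad T_0:=2\pi(c+1)/r\qtq{if}ad=1.
\end{equation*}

\begin{theorem}\label{t3}
Parts {\upshape (i)} and {\upshape (ii)} of Theorem \ref{t2} and the upper bound in \eqref{obs} hold for all $a,c,d,r>0$. Moreover:
\begin{enumerate}[\upshape (i)]
\item If
\begin{equation}\label{simple}
\text{the maps $k\mapsto\omega_k^+$ and $k\mapsto\omega_k^-$ are injective,}
\end{equation}
then \eqref{obs} holds for $\abs I>T_0$, and the conclusion of Theorem \ref{t1} holds for $T>T_0$.
\item If $ad=1$, then the lower bound in \eqref{obs} fails for $\abs I<T_0$, and the conclusion of Theorem \ref{t1} fails for $T<T_0$.
\end{enumerate}
\end{theorem}

The weight also handles a single observation or control for almost all coefficients; compare \cite[Theorems 1.4 and 6.4]{CKP}.

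\begin{theorem}\label{t4}
Let $(a,c,d,r)$ lie outside the null set of Theorem \ref{t1}, and let $x_0\in\TT$.
\begin{enumerate}[\upshape (i)]
\item If a free solution satisfies $u(\cdot,x_0)=0$ on some interval, then $u=0$ and $v$ is constant.
\item In Theorem \ref{t1} one can take $g=0$ if and only if $\int_\TT v_0\,dx=\int_\TT v_T\,dx$.
\end{enumerate}
The same holds with $(u,f)$ and $(v,g)$ interchanged.
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Each of our tools has a history.
Integrating the square of an exponential sum against a weight is Ingham's method \cite{Ing36}, where the cross terms are estimated rather than removed.
Building compactly supported functions from infinite products is classical \cite{Ing34}, \cite[Section 1.3]{Hor}, and removing a frequency by averaging translates is the device of \cite{Har}.
Zeros of cosine products produce orthogonal exponentials in the theory of spectral measures \cite{JP}.
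Averaging a fractional power of a small denominator is familiar from, for example, \cite{AM}.
What we contribute is the application of these devices to the whole set of frequency differences, which gives \eqref{id} and \eqref{formula}.
\item The proof of Theorem \ref{t3} combines Bari's idea of quadratically close families (see \cite[Chapter 1]{You}) with the compactness--uniqueness method, used in \cite{BLR,Ros} and formulated abstractly by Duprez and Olive \cite[Theorem 4.1]{DO}.
We prove all that we need from these methods.
\item We do not revisit the feedback stabilization discussed in \cite{CKP}, nor the use of one control for exceptional coefficients.
As in \cite{CKP}, the time $T=T_0$ is left undecided when $ad=1$.
\end{enumerate}
\end{remarks}

Section \ref{s2} contains two elementary lemmas.
Theorems \ref{t2} and \ref{t1} are deduced from them in Sections \ref{s3} and \ref{s4}.
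Theorems \ref{t3} and \ref{t4} are proved in Sections \ref{s5} and \ref{s6}.

\section{Two lemmas on sparse frequencies}\label{s2}

We write $\hat\rho(\xi):=\int_\RR\rho(t)e^{i\xi t}\,dt$. The indices $k,n$ run over $\ZZ$, the indices $\sigma,\tau$ run over $\{+,-\}$, and $1/0:=\infty$.

\begin{lemma}\label{weight}
Let $\xi_1,\xi_2,\ldots$ be real numbers with $\sum1/\abs{\xi_m}<\infty$.
For every interval $I$ there is a real function $\rho\in C_c^\infty(I)$ such that $\hat\rho(0)=1$ and $\hat\rho(\xi_m)=0$ for all $m$.
\end{lemma}

\begin{proof}
Take a real $\chi\in C_c^\infty(I)$ of integral one.
Choose $N$ so that $\sum_{m>N}\pi/\abs{2\xi_m}$ is smaller than the distance from the support of $\chi$ to $\RR\setminus I$.
Let $\mu$ be the law of the sum $\sum_{m>N}\pm\pi/(2\xi_m)$ with independent fair signs.
Then
\begin{equation*}
\rho:=\prod_{m\le N}\Bigl(1+\frac1{\xi_m^2}\frac{d^2}{dt^2}\Bigr)(\chi*\mu)
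\end{equation*}
belongs to $C_c^\infty(I)$, and
\begin{equation*}
\hat\rho(\xi)=\hat\chi(\xi)\prod_{m\le N}\Bigl(1-\frac{\xi^2}{\xi_m^2}\Bigr)\prod_{m>N}\cos\frac{\pi\xi}{2\xi_m}.
\end{equation*}
This equals one at $0$, and the $m$th factor vanishes at $\xi_m$.
\end{proof}

\begin{lemma}\label{metric}
Let $\nu_k^\sigma$ be arbitrary real numbers. Then for almost every $s\in\RR$,
\begin{equation*}
\sum_{k\ne n}\sum_{\sigma,\tau}\abs{s(k^3-n^3)+\nu_k^\sigma-\nu_n^\tau}^{-1}<\infty.
\end{equation*}
\end{lemma}

\begin{proof}
Since $\ell^{3/4}\subset\ell^1$, it suffices to prove this with the exponent $-3/4$ in place of $-1$.
If $J$ is an interval of length one, then $\int_J\abs{s+y}^{-3/4}\,ds\le8$ for all $y\in\RR$, so that
\begin{equation*}
\int_J\sum_{k\ne n}\sum_{\sigma,\tau}\abs{s(k^3-n^3)+\nu_k^\sigma-\nu_n^\tau}^{-3/4}\,ds
\le32\sum_{k\ne n}\abs{k^3-n^3}^{-3/4}.
\end{equation*}
As $\abs{k^3-n^3}\ge\abs{k-n}(k^2+n^2)/2$, the pairs with $\max(\abs k,\abs n)=N$ contribute at most
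\begin{equation*}
4(N^2/2)^{-3/4}\sum_{m=1}^{2N}m^{-3/4}=O(N^{-5/4})
\end{equation*}
to the last series. The integral is therefore finite, and so is the integrand almost everywhere.
\end{proof}

\section{Pointwise observability}\label{s3}

By translation we assume from now on that $x_0=0$. Set
\begin{equation*}
b:=\sqrt{ad/c},\quad\kappa:=\sqrt{ac/d},\quad
w:=(u,\kappa v)=\sum_kw_k(t)e^{ikx},\quad h:=\frac1{2\pi}\Bigl(f,\frac\kappa cg\Bigr).
\end{equation*}
Taking Fourier coefficients, the equations in \eqref{sys} are equivalent to
\begin{equation}\label{ode}
w_k'=iM_kw_k+h,\qquad
M_k:=\begin{pmatrix}k^3&bk^3\\ bk^3&(k^3-rk)/c\end{pmatrix},\qquad k\in\ZZ.
\end{equation}
The matrix $M_k$ is real and symmetric. Its eigenvalues are the numbers $\omega_k^\pm$ of \eqref{freq}, and we choose corresponding orthonormal eigenvectors $e_k^\pm\in\RR^2$.

The null set in our theorems is the one given by the next lemma.

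\begin{lemma}\label{generic}
For almost all $(a,c,d,r)\in(0,\infty)^4$,
\begin{equation}\label{Sigma}
\Gamma:=\sum_{k\ne n}\sum_{\sigma,\tau}\abs{\omega_k^\sigma-\omega_n^\tau}^{-1}<\infty.
\end{equation}
\end{lemma}

\begin{proof}
The sum $\Gamma$ is a Borel function of the coefficients. Fix $d$ and write
\begin{equation*}
\frac1bM_k=sk^3\Id+\begin{pmatrix}0&k^3\\k^3&pk^3-qk\end{pmatrix},
\qquad(s,p,q):=\Bigl(\frac1b,\frac{1-c}{bc},\frac r{bc}\Bigr).
\end{equation*}
For fixed $p$ and $q$, apply Lemma \ref{metric} to the eigenvalues of the last matrix: $\Gamma$ is finite for almost every admissible $s$.
The change of variables $(a,c,r)\mapsto(s,p,q)$ has the smooth inverse
\begin{equation*}
a=\frac1{ds(s+p)},\quad c=\frac s{s+p},\quad r=\frac q{s+p}\qquad(s,\ s+p,\ q>0),
\end{equation*}
which maps null sets to null sets. We conclude by Fubini's theorem.
\end{proof}

We identify a state with its sequence $(w_k)$ in $X:=\ell^2(\ZZ;\CC^2)$.
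For $z\in X$ we write $z_k=z_k^+e_k^++z_k^-e_k^-$, so that $\norm z^2=\sum\abs{z_k^\sigma}^2$.
The formula $U(t)z:=(e^{itM_k}z_k)_k$ defines a unitary group on $X$, strongly continuous by dominated convergence.

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{ode}, the unique free solution with initial state $z$ is $U(t)z$, and its energy is $E=2\pi\norm z^2$.
This proves (i), for all positive coefficients.

Now assume \eqref{Sigma}. If $z$ has finite support, the trace $w(t,0)$ equals
\begin{equation}\label{C}
(Cz)(t):=\sum_ke^{itM_k}z_k=\sum_{k,\sigma}z_k^\sigma e^{i\omega_k^\sigma t}e_k^\sigma,
\end{equation}
and
\begin{equation}\label{square}
\abs{(Cz)(t)}^2=\norm z^2+\sum_{k\ne n}\sum_{\sigma,\tau}z_k^\sigma\overline{z_n^\tau}\,(e_k^\sigma\cdot e_n^\tau)\,e^{i(\omega_k^\sigma-\omega_n^\tau)t}.
\end{equation}
Every coefficient in the last sum has modulus at most $\norm z^2$, and $\abs{\int_Ie^{i\xi t}\,dt}\le2/\abs\xi$. Hence
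\begin{equation*}
\int_I\abs{Cz}^2\,dt\le(\abs I+2\Gamma)\norm z^2.
\end{equation*}
So $C$ extends to a continuous map from $X$ to $L^2_{\rm loc}(\RR;\CC^2)$.
This defines the traces, and proves (ii) and the upper bound in \eqref{obs}.

Let $\rho\in C_c^\infty(I)$ be given by Lemma \ref{weight} for the differences occurring in \eqref{Sigma}.
Integrating \eqref{square} against $\rho$ we obtain
\begin{equation}\label{parseval}
\int_I\rho\abs{Cz}^2\,dt=\norm z^2,
\end{equation}
first for finitely supported $z$, and then by density for all $z\in X$.
This is \eqref{id}, and it gives the lower bound in \eqref{obs} because $\rho$ is bounded.
\end{proof}

\section{Pointwise controllability}\label{s4}

Let $C_T:X\to L^2(0,T;\CC^2)$ be the map $z\mapsto Cz|_{(0,T)}$.
In this paragraph we assume only that $C$ is continuous from $X$ to $L^2_{\rm loc}(\RR;\CC^2)$.
By \eqref{C},
\begin{equation*}
(C_T^*h)_k=\int_0^Te^{-itM_k}h(t)\,dt.
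\end{equation*}
Thus, for $h\in L^2_{\rm loc}(\RR;\CC^2)$, the unique solution $W=(w_k)$ of \eqref{ode} with initial state $W_0\in X$ is
\begin{equation*}
W(t)=U(t)\bigl(W_0+C_T^*(\mathbf 1_{(0,t)}h)\bigr),\quad0\le t\le T.
\end{equation*}
It is continuous with values in $X$, because $t\mapsto\mathbf 1_{(0,t)}h$ is continuous in $L^2$.
Since $T$ is arbitrary and negative times are treated in the same way, \eqref{sys} has a unique solution.
It reaches a target $W_T$ at time $T$ if and only if
\begin{equation}\label{moment}
C_T^*h=z,\qtq{where}z:=U(-T)W_T-W_0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Assume \eqref{Sigma} and take $I=(0,T)$.
By polarization, \eqref{parseval} says that $C_T^*\rho\,C_T=\Id$.
Hence $h:=\rho\,Cz$ solves \eqref{moment}.
\end{proof}

In the original variables the controls are
\begin{equation}\label{formula}
f(t)=2\pi\rho(t)\varphi(t,x_0),\qquad g(t)=2\pi c\,\rho(t)\psi(t,x_0),
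\end{equation}
where $(\varphi,\psi)$ is the free solution equal to $(u_T,v_T)$ at time $T$, minus the free solution equal to $(u_0,v_0)$ at time $0$.
They are real when the data are real.

\section{The sharp control time}\label{s5}

In this section $a,c,d,r$ are arbitrary positive numbers, and \eqref{Sigma} is not assumed.
We replace \eqref{parseval} by an identity that holds up to a compact error.

For $k\ne0$ we have $M_k=k^3S(r/k^2)$, where
\begin{equation*}
S(\varepsilon):=\begin{pmatrix}1&b\\b&(1-\varepsilon)/c\end{pmatrix},\quad\varepsilon\in\RR.
\end{equation*}
Since $\det(S(\varepsilon)-\Id)=-b^2<0$, the eigenvalues of $S(\varepsilon)$ satisfy $\lambda^-(\varepsilon)<1<\lambda^+(\varepsilon)$.
Being simple, they are analytic in $\varepsilon$, and so are the unit eigenvectors $e^\pm(\varepsilon)$ obtained by normalizing $(b,\lambda^\pm(\varepsilon)-1)$.
We take $e_k^\pm:=e^\pm(r/k^2)$ for $k\ne0$, and $e_0^\pm:=e^\pm(0)$, which is allowed since $M_0=0$.
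Their slopes having opposite signs,
\begin{equation}\label{indep}
\text{$e_k^+$ and $e_n^-$ are linearly independent for all $k$ and $n$.}
\end{equation}
As $\omega_k^\pm=k^3\lambda^\pm(r/k^2)$ for $k\ne0$, Taylor's formula gives
\begin{equation}\label{taylor}
e_k^\pm=e_0^\pm+O(k^{-2}),\qquad\omega_k^\pm=P^\pm(k)+O(\abs k^{-1})
\end{equation}
with $P^\pm(k):=\lambda^\pm(0)k^3+r(\lambda^\pm)'(0)k$.
Now $\lambda^+(\varepsilon)\lambda^-(\varepsilon)=(1-ad-\varepsilon)/c$.
So $P^+$ always has degree three, and so does $P^-$ if $ad\ne1$.
If $ad=1$, then $\lambda^-(0)=0$, $\lambda^+(0)=(c+1)/c$ and $(\lambda^-)'(0)=-1/(c+1)$, whence
\begin{equation}\label{slow}
P^-(k)=-2\pi k/T_0.
\end{equation}

We compare $C$ with the map defined, for finitely supported $z$, by
\begin{equation*}
(Dz)(t):=\sum_{k,\sigma}z_k^\sigma e^{iP^\sigma(k)t}e_0^\sigma,\qquad D_Tz:=Dz|_{(0,T)}.
\end{equation*}

\begin{lemma}\label{compact}
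Let $\theta>0$, and if $ad=1$ let $\theta$ be an integer multiple of $T_0$.
Then $C_\theta$ and $D_\theta$ extend to bounded operators on $X$, and both $C_\theta-D_\theta$ and $K:=C_\theta^*C_\theta-\theta\Id$ are compact.
\end{lemma}

\begin{proof}
By \eqref{taylor}, $C_\theta-D_\theta$ maps the basis vector of index $(k,\sigma)$, $k\ne0$, to a function of norm $O(1/\abs k)$. It is therefore a Hilbert--Schmidt operator.

The Gram matrix of the functions $e^{iP^\sigma(k)t}e_0^\sigma$ on $(0,\theta)$ has diagonal entries $\theta$.
The entries with opposite signs vanish, since $e_0^+\perp e_0^-$.
The remaining ones are
\begin{equation*}
\int_0^\theta e^{i(P^\sigma(k)-P^\sigma(n))t}\,dt,\quad k\ne n.
\end{equation*}
They vanish for the polynomial \eqref{slow}.
If $P^\sigma(k)=Ak^3+Bk$ with $A\ne0$, then
\begin{equation*}
\abs{P^\sigma(k)-P^\sigma(n)}\ge\abs A(k^2+n^2)/2-\abs B,
\end{equation*}
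so they are $O(1/(k^2+n^2))$, and hence square summable.
Thus $D_\theta$ is bounded and $D_\theta^*D_\theta-\theta\Id$ is Hilbert--Schmidt. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We have
\begin{equation}\label{shift}
CU(t)z=(Cz)(\cdot+t),
\end{equation}
so it suffices to consider intervals $I=(0,T)$.
Since $\theta$ may be arbitrarily large in Lemma \ref{compact}, $C$ is continuous from $X$ to $L^2_{\rm loc}(\RR;\CC^2)$.
This gives the traces, the upper bound in \eqref{obs} and the criterion \eqref{moment}.
Part (i) of Theorem \ref{t2} has already been proved for all coefficients.

(i) Let $T>T_0$, and choose $\theta<T$ as in Lemma \ref{compact}.
We first show that $C_T$ is injective.
The spaces $N_s:=\ker C_s$, $\theta\le s\le T$, decrease with $s$.
They have finite dimension, because the compact operator $K$ equals $-\theta\Id$ on $N_\theta$.
Hence $N_s=N_{s'}$ for some $\theta\le s<s'\le T$.
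By \eqref{shift},
\begin{equation*}
U(t)N_s=U(t)N_{s'}\subset N_s\qtq{for}0\le t\le s'-s,
\end{equation*}
and then, by iteration, for all $t\ge0$.
If $N_s\ne\{0\}$, these commuting operators have a common eigenvector $z\in N_s$.
All its non-zero coordinates $z_k^\sigma$ belong to one frequency $\omega$, and by \eqref{simple} there is at most one of each sign. Thus, for some $k$ and $n$,
\begin{equation*}
(Cz)(t)=e^{i\omega t}(z_k^+e_k^++z_n^-e_n^-),
\end{equation*}
which vanishes nowhere by \eqref{indep}.
This contradicts $z\in N_s$, so $N_T\subset N_s=\{0\}$.

Suppose that $C_Tz^{(m)}\to0$ for some unit vectors $z^{(m)}$.
Every weak cluster point of this sequence lies in $N_T$, so it tends weakly to zero.
Then $Kz^{(m)}\to0$, and $\norm{C_Tz^{(m)}}^2\ge\norm{C_\theta z^{(m)}}^2\to\theta$, a contradiction.
This proves the lower bound in \eqref{obs}.
Consequently $C_T^*C_T$ is invertible, and $h:=C_T(C_T^*C_T)^{-1}z$ solves \eqref{moment}.

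(ii) Let $ad=1$ and $T<T_0$.
By \eqref{slow} and ordinary Fourier expansion, the range of $D_{T_0}$ contains $\phi\,e_0^-$ for every $\phi\in L^2(0,T_0)$.
Taking $\phi=0$ on $(0,T)$, we see that $\ker D_T$ contains an infinite orthonormal sequence.
Along it $C_T$ tends to zero, since $C_T-D_T$ is compact.
So $C_T$ is not bounded below, and by the open mapping theorem $C_T^*$ is not onto.
\end{proof}

\begin{remarks}\mbox{}
\begin{enumerate}[\upshape (i)]
\item For any fixed $a,c,d>0$, condition \eqref{simple} excludes at most countably many $r$.
Indeed, for $k\ne n$ the difference $\omega_k^\pm-\omega_n^\pm$ is analytic in $r\in\RR$, and its first order Taylor polynomial at $r=0$ is $P^\pm(k)-P^\pm(n)$, which is not identically zero.
\item Some condition is needed. If a number occurs three times among the $\omega_k^\sigma$, then the three corresponding vectors $e_k^\sigma\in\RR^2$ are dependent, and some non-zero free solution has zero trace for all times.
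\end{enumerate}
\end{remarks}

\section{Use of one control}\label{s6}

We return to the assumption \eqref{Sigma}.
A subscript $j\in\{1,2\}$ denotes the $j$th component of a vector in $\CC^2$.

\begin{proof}[Proof of Theorem \ref{t4}]
Since $\abs{\omega_k^+-\omega_k^-}\ge2b\abs k^3$, Lemma \ref{weight} still applies if we add the numbers $\pm(\omega_k^+-\omega_k^-)$, $k\ne0$, to the differences in \eqref{Sigma}.
For the resulting $\rho\in C_c^\infty(I)$ and all $z\in X$, \eqref{C} gives
\begin{equation}\label{coeff}
\int_I\rho\,(Cz)_j\,dt=z_{0,j},\qquad
\int_I\rho\,(Cz)_j\,e^{-i\omega_k^\sigma t}\,dt=z_k^\sigma e_{k,j}^\sigma\quad(k\ne0).
\end{equation}
The $j$th row of the equation $M_ke_k^\sigma=\omega_k^\sigma e_k^\sigma$ yields
$b\abs k^3\lvert e_{k,3-j}^\sigma\rvert\le2\norm{M_k}\lvert e_{k,j}^\sigma\rvert$.
As $\norm{M_k}=O(\abs k^3)$ and $e_k^\sigma$ is a unit vector, the numbers $\lvert e_{k,j}^\sigma\rvert$, $k\ne0$, have a positive lower bound.

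(i) If $(Cz)_j=0$ on $I$, then \eqref{coeff} shows that $z_k=0$ for $k\ne0$ and that $z_{0,j}=0$.
So $w$ is constant, and its $j$th component is zero.

(ii) If $h_{3-j}=0$, then \eqref{ode} with $k=0$ shows that the mean of the component $3-j$ of $w$ is conserved. Hence the condition is necessary.
Conversely, it means that $z_{0,3-j}=0$ in \eqref{moment}.
Define $\tilde z\in X$ by $\tilde z_0:=z_0$ and $\tilde z_k^\sigma:=z_k^\sigma/(e_{k,j}^\sigma)^2$ for $k\ne0$, take $I=(0,T)$, and put
\begin{equation*}
h_j:=\rho\,(C\tilde z)_j,\qquad h_{3-j}:=0.
\end{equation*}
By \eqref{coeff} we have $(C_T^*h)_0=z_0$, and $(C_T^*h)_k^\sigma=(e_{k,j}^\sigma)^2\tilde z_k^\sigma=z_k^\sigma$ for $k\ne0$.
Thus $h$ solves \eqref{moment}.
\end{proof}

\end{document}
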